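\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}

\title{Minimal control node sets for the linearized Turing's model\\ with resonant kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For almost all kinetic parameters, the linearized Turing's model on a grid graph can be controlled from as many nodes as the largest multiplicity of a Laplacian eigenvalue. This can fail at resonant parameters, where different Laplacian eigenvalues give the same growth rate. We ask for the smallest node set that works for all parameters at once when only one morphogen is actuated. We exclude only the parameters for which actuating that morphogen at every node would also fail. For two morphogens we find the minimal number on every $m\times n$ grid with $m,n\geq2$. It is the sum of the two largest multiplicities, except on an explicit family of grids with coprime sides, where one more node is needed. For $q\geq2$ morphogens we prove that it is the sum of the $q$ largest multiplicities provided that $\gcd(m,n)\geq q^{Cq}$, where $C$ is an absolute constant. The same holds on cylinder grid graphs with $\gcd(m,2n)\geq q^{Cq}$. On grids, a lower bound on the greatest common divisor of order at least $\sqrt q$ cannot be avoided. The proof for general $q$ identifies control nodes with edges of a bipartite graph and uses random cycles in that graph.
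\end{abstract}

\section{Introduction}

In the model of \citet{Turing1952}, a uniform state loses stability because a band of intermediate wavelengths grows while longer and shorter ones decay. The growth rate therefore rises and then falls as a function of the Laplacian eigenvalue, and two different eigenvalues can have the same growth rate. We call such a coincidence a resonance. Rate constants are seldom known exactly and they change with the medium, whereas actuators are usually placed once. It is thus natural to ask for a placement that gives controllability whatever the kinetics turn out to be.

Controllability of networks of identical higher order agents has been characterized by \citet{Wang2016}, \citet{Hao2018} and \citet{Trumpf2019}. \citet{Xue2018} show that coincidences between finitely many network eigenvalues are harmless when the coupling enters through the input matrix. That hypothesis fails when all morphogens diffuse and only one is actuated. Resonances are also known to obstruct boundary control of coupled parabolic equations \citep{FC2010}. These works give tests for a given system. They do not determine how many control nodes are needed.

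For first order agents, finding a smallest control node set is NP-hard in general \citep{Olshevsky2014}, and grid graphs were analyzed by \citet{Notarstefano2013}. The work closest to ours is \citet{Li2023}. They prove that on grid graphs and cylinder grid graphs the minimal number of control nodes is the largest multiplicity $\mu_1$ of a Laplacian eigenvalue. They transfer this to the linearized Turing's model with two morphogens, for parameters outside a null set that contains all resonances. To cover every parameter, their results require both morphogens to be actuated at each control node, which takes $2\mu_1$ inputs.

Our question turns out to be one about sampling: no nonzero sum of $q$ Laplacian eigenvectors may vanish on the control nodes. On a cycle, $k$ consecutive points determine the coefficients of any $k$ given Fourier modes; see \citet{Osgood2012} for such universal sampling sets. In two dimensions the dimension count is usually not attained. \citet{Tang2017} shows that no $k$ points of $\Z_n\times\Z_n$ have this property when $1<k\leq n$, and the general constructions of \citet{Sauer2018} and \citet{DKP2023} use on the order of $k\log k$ points. Sampling on general graphs through neighbourhoods of a vertex is studied by \citet{Emmrich2023}.

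We obtain three results. Let $\varphi_q$ be the least number of nodes at which one of $q$ morphogens must be actuated so that the model is controllable for all admissible kinetics. Admissible means that actuating this morphogen at every node would suffice. Let $\psi_q$ be the sum of the $q$ largest multiplicities, which is a lower bound for $\varphi_q$.
\begin{itemize}
\item We compute $\varphi_2$ on every $m\times n$ grid with $m,n\geq2$, with explicit optimal sets (Theorem~\ref{thm:two}). It equals $\psi_2$ outside one family of coprime sizes, and it never exceeds $\mu_1+6$. On the $n\times n$ grid, at most $n+5$ inputs replace the $2n-2$ mentioned above.
\item For every $q\geq2$ we prove $\varphi_q=\psi_q$ on grids with $\gcd(m,n)\geq q^{Cq}$ and on cylinders with $\gcd(m,2n)\geq q^{Cq}$ (Theorem~\ref{thm:main}). In the same range we solve the minimal controllability problem for each individual admissible kinetics, resonant or not.
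\item Equality fails on some grids with $\gcd(m,n)=d$ whenever $q\geq 6d^2+2$ (Proposition~\ref{prop:gap}).
\end{itemize}
So it is the grids with a highly degenerate spectrum that are sure to attain the dimension count. Their large eigenspace forces us to use many nodes but leaves much freedom in placing them, and we use that freedom to separate all the other modes.

Section~\ref{sec:2} fixes the notation and states the problem. Section~\ref{sec:3} reduces it to a property of Laplacian eigenspaces. Section~\ref{sec:4} treats grid graphs and cylinder grid graphs, first for two morphogens and then for any number.

\section{Preliminaries and problem formulation}\label{sec:2}

\subsection{Preliminaries}

We write $[P]=1$ if a statement $P$ holds and $[P]=0$ otherwise. Let $L$ be the Laplacian matrix of a connected undirected graph with at least two nodes, and let $\sigma(L)$ be its set of eigenvalues. The complex eigenspace of $\lambda$ is $E_\lambda$, and $E_\Lambda=\bigoplus_{\lambda\in\Lambda}E_\lambda$ for $\Lambda\subset\sigma(L)$. Let $\mu_1\geq\mu_2\geq\cdots$ be the dimensions of the eigenspaces, followed by zeros, and put
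\[
\psi_q=\mu_1+\cdots+\mu_q .
\]
A node set $S$ \emph{detects} a space of vectors if no nonzero vector of that space vanishes on $S$.

The grid graph $\mathcal L_{m,n}$ ($m,n\geq2$) is the Cartesian product of paths with $m$ and $n$ nodes. The cylinder grid graph $\mathcal C_{m,n}$ ($m\geq3$, $n\geq2$) is the product of a cycle with $m$ nodes and a path with $n$ nodes. In both, the nodes are the pairs $(i,j)$ with $0\leq i<m$ and $0\leq j<n$. We put
\[
d=\gcd(m,n)\ \text{ for }\mathcal L_{m,n},\qquad d=\gcd(m,2n)\ \text{ for }\mathcal C_{m,n}.
\]

\subsection{Problem formulation}

A \emph{kinetics} of $q$ morphogens is a pair $(J,D)$, where $J\in\mathbf R^{q\times q}$ is the Jacobian of the reaction and $D$ is a diagonal matrix of positive diffusion coefficients. If the first morphogen is actuated at the nodes of $S$, the linearized Turing's model is
\begin{equation}\label{eq:sys}
\dot x=Ax+(e_1\otimes B_S)u,\qquad A=J\otimes I-D\otimes L .
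\end{equation}
Here $e_1$ is the first unit vector of $\mathbf R^q$ and the columns of $B_S$ are the unit vectors of the nodes in $S$. For $q=2$ this is the model of \citet{Li2023} with no input on the second morphogen.

When $S$ contains every node, \eqref{eq:sys} splits along an eigenbasis of $L$ into the pairs $(J-\lambda D,e_1)$, $\lambda\in\sigma(L)$. We call the kinetics \emph{admissible} if all these pairs are controllable. For other kinetics no choice of $S$ works. For $q=2$, admissibility just means $J_{21}\neq0$. Our problem is to find
\[
\varphi_q=\min\{|S| : \text{\eqref{eq:sys} is controllable for every admissible kinetics of $q$ morphogens}\}.
\]

We say that a kinetics of two morphogens is of \emph{Turing type} if $J_{11},J_{21}>0$, $J_{12},J_{22}<0$, $J$ is Hurwitz, and $J-\lambda D$ has a positive eigenvalue for some real $\lambda>0$. Resonances occur within this class.

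\begin{example}
The path with three nodes has Laplacian eigenvalues $0,1,3$, and one end node controls \eqref{eq:sys} for almost all kinetics. The kinetics
\[
J=\begin{bmatrix}21/4&-8\\6&-23/4\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\0&6\end{bmatrix}
\]
is of Turing type, and both $J-D$ and $J-3D$ have the eigenvalue $1/4$. Hence $A$ has an unstable eigenvalue of geometric multiplicity two, and no single input can even stabilize the system.
\end{example}

\section{Controllability of the linearized Turing's model at resonance}\label{sec:3}

For $s\in\mathbf C$ let
\[
\Lambda(s)=\{\lambda\in\sigma(L):\det(sI-J+\lambda D)=0\}.
\]
The determinant has degree $q$ in $\lambda$, so $|\Lambda(s)|\leq q$. The following criterion is the form that the eigenvector conditions of \citet{Hao2018} and \citet{Xue2018} take for \eqref{eq:sys}.

\begin{proposition}\label{prop:pbh}
Let the kinetics be admissible. Then $\dim\ker(sI-A)=\dim E_{\Lambda(s)}$, and \eqref{eq:sys} is controllable if and only if $S$ detects $E_{\Lambda(s)}$ for every $s\in\mathbf C$.
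\end{proposition}
\begin{proof}
Let $\lambda\in\Lambda(s)$. By the PBH criterion, every nonzero vector in the kernel of $(sI-J+\lambda D)^T$ has a nonzero first entry. So this kernel is spanned by one vector $y_\lambda$ with first entry $1$. Since $A^T$ acts on $\mathbf C^q\otimes E_\lambda$ as $(J-\lambda D)^T\otimes I$, the kernel of $sI-A^T$ consists of the vectors $\sum_{\lambda\in\Lambda(s)}y_\lambda\otimes v_\lambda$ with $v_\lambda\in E_\lambda$. The matrix $(e_1\otimes B_S)^T$ maps such a vector to the restriction of $\sum v_\lambda$ to $S$. The PBH criterion now gives the result.
\end{proof}

\begin{corollary}\label{cor:red}
A set $S$ makes \eqref{eq:sys} controllable for all admissible kinetics if and only if it detects $E_\Lambda$ whenever $|\Lambda|\leq q$. In particular $\varphi_q\geq\psi_q$. For $q=2$, the same sets are obtained if controllability is required only for kinetics of Turing type.
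\end{corollary}
\begin{proof}
By Proposition~\ref{prop:pbh} it suffices to find, for a given $\Lambda$, a kinetics and a number $s$ with $\Lambda\subset\Lambda(s)$. Take $s=0$, $D=I$, and a companion matrix $J$ that has cyclic vector $e_1$ and whose spectrum contains $\Lambda$.

For the last assertion let $\Lambda=\{\lambda_1,\lambda_2\}$ with $0\leq\lambda_1<\lambda_2$. Put $a=1+\lambda_1+\lambda_2$ and
\[
J_0=\begin{bmatrix}a&-a-\lambda_1\lambda_2\\a+1&-a-1\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\0&a+1\end{bmatrix}.
\]
Then $J_0$ has trace $-1$ and $\det(J_0-\lambda D)=(a+1)(\lambda-\lambda_1)(\lambda-\lambda_2)$. Let $J=J_0+sI$ with $|s|$ small, where $s>0$ if $\lambda_1>0$ and $s<0$ if $\lambda_1=0$. Then $J$ is Hurwitz and $\det(J-\lambda D)<0$ at $\lambda=(\lambda_1+\lambda_2)/2$. So $(J,D)$ is of Turing type, and $\Lambda(s)=\Lambda$.
\end{proof}

\section{The minimal number of control nodes}\label{sec:4}

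From now on the graph is $\mathcal L_{m,n}$ or $\mathcal C_{m,n}$. For $i\in\Z$ define the polynomial $P_i$ by
\begin{equation}\label{eq:P}
P_i(z+z^{-1})=\frac{z^{i+1}+z^{-i}}{z+1}.
\end{equation}
For $i\geq0$ the right side is $\sum_{|h|\leq i}(-1)^{i-h}z^h$, and $P_i$ is monic of degree $i$. We have $P_0=1$, $P_1(X)=X-1$, $P_{-1-i}=P_i$ and $P_{i+1}+P_{i-1}=XP_i$. Let $\X_n=\{2\cos(k\pi/n):0\leq k<n\}$. Note that $-2\notin\X_n$ and $\X_m\cap\X_n=\X_{\gcd(m,n)}$.

\begin{lemma}[{see \citealp[Section 4]{Li2023}}]\label{lem:modes}
The following vectors form an eigenbasis of $L$:
\begin{align*}
v(i,j)&=P_i(X)P_j(Y),&&X\in\X_m,\ Y\in\X_n,&&\text{on }\mathcal L_{m,n};\\
v(i,j)&=z^iP_j(Y),&&z^m=1,\ X=z+z^{-1},\ Y\in\X_n,&&\text{on }\mathcal C_{m,n}.
\end{align*}
The corresponding eigenvalue is $4-X-Y$.
\end{lemma}

We call these vectors \emph{modes}, and we call $c=X+Y$ the \emph{level} of a mode and of its eigenvalue. The formulas extend every mode, and hence every vector, to $\Z^2$. The extension is by reflection and periodicity, so each point of $\Z^2$ is a copy of a node. For upper bounds we may therefore use subsets of $\Z^2$ as control node sets. If $(\Nb v)(p)$ is the sum of $v$ over the four neighbours of $p$ in $\Z^2$, then a mode of level $c$ satisfies $\Nb v=cv$.

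Like \citet{Li2023}, we read off multiplicities from a theorem of W{\l}odarski. Let $\X=\{2\cos\theta:\theta\in\pi\Q\}$. For $y=2\cos\theta$ put $y_\pm=2\cos(\theta\pm\pi/3)$. Let $g=(1+\sqrt5)/2$ and $g'=(1-\sqrt5)/2$, and let $h_1,h_2,h_3$ be the numbers $2\cos(2k\pi/7)$, $k=1,2,3$, in any order.

\begin{lemma}[{\citealp{Wlodarski1969}; see also \citealp{Conway1976}}]\label{lem:wlo}
Up to order and a common change of sign, four elements of $\X$ with sum zero form a quadruple $(y,-y,y',-y')$ or $(0,-y,y_+,y_-)$ with $y,y'\in\X$, or one of
\[
(g,g',-1,0),\quad(g,g',1,-2),\quad(g_+,g_-,g',-1),\quad(g'_+,g'_-,g,-1),\quad(h_1,h_2,h_3,1).
\]
\end{lemma}

\begin{corollary}\label{cor:table}
Suppose that $c\neq0$ is the sum of more than one unordered pair from $\X$. Up to a common change of sign and the exchange of $g$ with $g'$, the number $c$ and all its pairs are given by one row of the table.
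\begin{center}
\begin{tabular}{lll}
\hline
row & $c$ & pairs\\ \hline
T1 & $c\in\X\setminus\{0,\pm1,\pm g,\pm g'\}$ & $\{c,0\},\ \{c_+,c_-\}$\\
T2 & $1$ & $\{1,0\},\ \{2,-1\},\ \{g,g'\}$\\
T3 & $g$ & $\{g,0\},\ \{g_+,g_-\},\ \{1,-g'\}$\\
T4 & $1+g$ & $\{1,g\},\ \{2,-g'\}$\\
T5 & $g_\pm-1$ & $\{g_\pm,-1\},\ \{-g_\mp,-g'\}$\\
T6 & $1+h_1$ & $\{1,h_1\},\ \{-h_2,-h_3\}$\\ \hline
\end{tabular}
\end{center}
Every eigenvalue other than $4$ has multiplicity at most $6$ on $\mathcal L_{m,n}$ and at most $12$ on $\mathcal C_{m,n}$. On both graphs $\dim E_4=d-1$.
\end{corollary}
\begin{proof}
If $X+Y=X'+Y'=c$, apply Lemma~\ref{lem:wlo} to $(X,Y,-X',-Y')$. The first family gives $c=0$ or equal pairs. Splitting each of the other quadruples into two pairs in the three possible ways gives the entries of the table. The twelve values of $|c|$ in T2--T6 are distinct. Those in T4--T6 have a conjugate outside $[-2,2]$, so they are not in $\X$. Hence different rows do not overlap, and a nonzero level has at most six ordered pairs $(X,Y)$. On a cylinder each $X$ comes from at most two values of $z$. Finally, the modes of level $0$ correspond to $X\in\X_d\setminus\{2\}$ on a grid, and to $z^d=1$, $z\neq1$ on a cylinder.
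\end{proof}

The next lemma is the usual line by line argument of bivariate interpolation.

\begin{lemma}\label{lem:stair}
Let $I_0,\dots,I_{q-1}$ be intervals of integers. On a grid, assume that $I_j=\{0,\dots,r_j-1\}$ with $r_0>\cdots>r_{q-1}$. On a cylinder, assume that $I_{j+1}+\{-1,0,1\}\subset I_j$. If $\lambda_0,\dots,\lambda_{q-1}$ are distinct and $\dim E_{\lambda_j}\leq|I_j|$, then $\bigcup_jI_j\times\{j\}$ detects $\bigoplus_jE_{\lambda_j}$.
\end{lemma}
\begin{proof}
The modes of one eigenspace have distinct values of $X$ on a grid and distinct values of $z$ on a cylinder. So the case $q=1$ follows from the Vandermonde determinant. In general, let $v=\sum v_j$ with $v_j\in E_{\lambda_j}$ vanish on the set. We have $v(i,-1)=v(i,0)$, and on a grid also $v(-1,j)=v(0,j)$. Hence
\[
\Nb v-(4-\lambda_0)v=\sum_{j\geq1}(\lambda_0-\lambda_j)v_j
\]
vanishes on $\bigcup_{j\leq q-2}I_{j+1}\times\{j\}$. By induction $v_j=0$ for $j\geq1$, and then $v_0=0$ by the case $q=1$.
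\end{proof}

On a grid we call this set the \emph{staircase} $(r_0,\dots,r_{q-1})$.

\begin{corollary}\label{cor:upper}
We have $\varphi_q\leq\psi_q+q(q-1)/2$ on every grid and $\varphi_q\leq\psi_q+q(q-1)$ on every cylinder. On a cylinder with $d\geq15$ we have $\varphi_2=\psi_2$.
\end{corollary}
\begin{proof}
Take $|I_j|=\mu_{j+1}+q-1-j$ on a grid and $|I_j|=\mu_{j+1}+2(q-1-j)$ on a cylinder. If $d\geq15$, then $\mu_1\geq\mu_2+2$ by Corollary~\ref{cor:table}, and we can take $|I_0|=\mu_1$ and $|I_1|=\mu_2$.
\end{proof}

There is also an obstruction that multiplicities do not see.

\begin{lemma}\label{lem:three}
On $\mathcal L_{m,n}$ with $3\mid n$ and $m\geq q$, we have $\varphi_q\geq q+\lfloor q/2\rfloor$.
\end{lemma}
\begin{proof}
Let $S$ be as in Corollary~\ref{cor:red}. It detects the span of any $q$ modes. We have $2,1,-1\in\X_n$. By \eqref{eq:P}, $P_j(1)=0$ for $j\equiv1\pmod3$, and $P_j(-1)=P_j(2)=1$ for all other $j$. The modes $P_i(X)P_j(1)$, for $q$ values of $X$, show that $S$ has at least $q$ nodes with $j\not\equiv1$. The vectors $P_i(X)(P_j(2)-P_j(-1))$, for $\lfloor q/2\rfloor$ values of $X$, show that it has at least $\lfloor q/2\rfloor$ nodes with $j\equiv1$.
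\end{proof}

\subsection{Two morphogens on grid graphs}

In this subsection the graph is $\mathcal L_{m,n}$. If $\mu_1>\mu_2$, the staircase $(\mu_1,\mu_2)$ is optimal. To treat the case $\mu_1=\mu_2$ we need the levels of largest multiplicity. Let $\xi(c)$ be the sum of $X$ over the modes of level $c$, and put
\begin{gather*}
\alpha=[3\mid m]+[3\mid n],\qquad\beta=[2\mid m][3\mid n]+[3\mid m][2\mid n],\\
\mu_*=\max\{2,\ \alpha+\beta+2[5\mid d],\ \alpha+2[7\mid d]\}.
\end{gather*}

\begin{lemma}\label{lem:mult}
Exchange $m$ and $n$, if necessary, so that $3\nmid m$ when $d\leq2$ and $5\nmid n$ when $d=3$. Then $(\mu_1,\mu_2)$ equals
\begin{itemize}
\item for $d\geq4$: $(d-1,\mu_*)$;
\item for $d=3$: $(3,2)$ if $mn$ is even, and $(2,2)$ otherwise;
\item for $d=2$: $(2,2)$ if $3\mid n$, and $(2,1)$ otherwise;
\item for $d=1$: $(2,2)$ if $3\mid n$ and $5\mid m$; $(2,1)$ if $3\mid n$, $2\mid m$ and $5\nmid m$; and $(1,1)$ otherwise.
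\end{itemize}
If $\mu_1=\mu_2\geq2$, then on the levels of multiplicity $\mu_1$ the function $\xi(c)$ is injective when $d\geq3$, and the function $c-\xi(c)$ is injective when $d\leq2$.
\end{lemma}
\begin{proof}
An unordered pair gives two modes if its entries are distinct elements of $\X_d$, and at most one mode otherwise. The numbers $2$, $0$, $\pm1$, $\pm g$, $\pm g_\pm$, $\pm h_1$ lie in $\X_k$ exactly when $k$ is divisible by $1$, $2$, $3$, $5$, $15$, $7$ respectively, and $g'$ behaves like $g$.

Suppose that a level in T1 has three or more modes. Then either $c_+,c_-\in\X_d$, or $c\in\X_d$ and each of $\X_m,\X_n$ contains one of $c_\pm$. Taking differences of angles gives $3\mid d$ in both cases. Counting the pairs in each row now gives the following multiplicities.
\begin{itemize}
\item[T1.] At most $2$ if $3\nmid d$, and at most $2+[2\mid m]+[2\mid n]=\alpha+\beta$ if $3\mid d$.
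\item[T2.] Exactly $\alpha+\beta+2[5\mid d]$ for $c=1$, and $\beta+2[5\mid d]$ for $c=-1$.
\item[T3.] At most $2$ if $5\nmid d$, and $\alpha+[2\mid m]+[2\mid n]+2[3\mid d]\leq\alpha+\beta+2$ if $5\mid d$.
\item[T4, T5.] At most $2$ if $5\nmid d$, and at most $\alpha+2$ if $5\mid d$.
\item[T6.] At most $1$ if $7\nmid d$, and exactly $\alpha+2$ if $7\mid d$.
\end{itemize}
Other nonzero levels have at most two modes, and for $y\in\X_d\setminus\{2\}$ the level $2+y$ has at least two. So for $d\geq2$ the largest multiplicity of a nonzero level is $\mu_*$.

Let $d\geq4$. For $d=4,5,6,7$ we have $\mu_*\leq2,4,4,3$ respectively, and always $\mu_*\leq6$. Hence $\mu_*\leq d-1$, with equality only if $d=5$ and $\alpha=\beta=1$. In that case the list shows that only the levels $0$ and $1$ have four modes. We have $\xi(0)=0$, while $\xi(1)$ is $3$ if $3\mid n$ and $1$ if $3\mid m$.

Let $d=3$. The pairs that give two modes are $\{1,-1\}$, $\{2,-1\}$ and $\{2,1\}$, with levels $0,1,3$. None of these levels is in T1, so every level except $1$ has at most two modes. Level $1$ has $2+[2\mid mn]$ modes. If $mn$ is odd, no pair containing $0$ occurs. The table then leaves only two further double levels, $1+g$ and $1+g'$, which occur when $5\mid m$. The values of $\xi$ at these five levels are $0,1,3,\sqrt5,-\sqrt5$.

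Let $d\leq2$. Only the pair $\{2,0\}$ can give two modes. Suppose that both pairs of a level in T1 occur. Then $c$ and one of $c_\pm$ lie in the same one of $\X_m,\X_n$, and the remaining number $y\in\{c_+,c_-\}$ lies in the other. Comparing angles gives $y\in\X_d\subset\{2,0\}$. If $y=2$ then $c=1$, which is not in T1. If $y=0$ the two pairs coincide. The other rows give the following complete list of multiple levels, to which the lines with $g$ and $g'$ exchanged must be added.
\begin{center}
\begin{tabular}{llll}
\hline
$c$ & modes $(X,Y)$ & condition & $c-\xi(c)$\\ \hline
$2$ & $(2,0),\ (0,2)$ & $d=2$ & $0$\\
$1$ & $(0,1),\ (2,-1)$ & $2\mid m,\ 3\mid n$ & $-1$\\
$\pm g$ & $\pm(g,0),\ \pm(-g',1)$ & $5\mid m,\ 6\mid n$ & $\pm g'$\\
$1+g$ & $(g,1),\ (-g',2)$ & $5\mid m,\ 3\mid n$ & $1+g'$\\ \hline
\end{tabular}
\end{center}
The eight values of $c-\xi(c)$ are distinct, and the conditions give the stated $(\mu_1,\mu_2)$.
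\end{proof}

\begin{theorem}\label{thm:two}
On $\mathcal L_{m,n}$ with $m,n\geq2$ we have $\varphi_2=\mu_1+\mu_2$, with one family of exceptions. If $d=1$, one of $m,n$ is divisible by $3$ and the other is coprime to $10$, then $\mu_1+\mu_2=2$ and $\varphi_2=3$. Explicitly,
\begin{itemize}
\item for $d\geq4$, $\varphi_2=d-1+\mu_*$;
\item for $d=3$, $\varphi_2=4+[2\mid mn]$;
\item for $d=2$, $\varphi_2=3+[3\mid mn]$;
\item for $d=1$, $\varphi_2=2+[3\mid mn]+[3\mid m][5\mid n]+[5\mid m][3\mid n]$.
\end{itemize}
\end{theorem}
\begin{proof}
Order $m,n$ as in Lemma~\ref{lem:mult}. By that lemma, the formulas follow from the first two sentences. Corollary~\ref{cor:red} gives $\varphi_2\geq\mu_1+\mu_2$, and Lemma~\ref{lem:stair} gives equality if $\mu_1>\mu_2$. So let $\mu_1=\mu_2=\mu$.

Suppose that $\mu\geq2$. Let $S$ be the staircase $(\mu+1,\mu-1)$ if $d\geq3$. If $d\leq2$, then $\mu=2$ and we let $S=\{0,1\}^2$, which contains the staircase $(2,1)$. In both cases $|S|=2\mu$. By Lemma~\ref{lem:stair}, $S$ detects the sum of two eigenspaces unless both have dimension $\mu$.

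Let then $v=\sum\gamma_{X,Y}P_i(X)P_j(Y)$ vanish on $S$, where the sum runs over two levels $c\neq c'$ of multiplicity $\mu$. Since $P_i$ is monic of degree $i$, we have $\sum\gamma_{X,Y}X^iY^j=0$ for $(i,j)\in S$. Let $M_i$ and $M_i'$ be the sums of $\gamma_{X,Y}X^i$ over the levels $c$ and $c'$. For $i\leq\mu-2$, the polynomials $X^i$ and $X^i(X+Y)$ give $M_i+M_i'=cM_i+c'M_i'=0$, so $M_i=M_i'=0$. Also $M'_{\mu-1}=-M_{\mu-1}$. The $\mu$ values of $X$ on level $c$ are the roots of a polynomial $X^\mu-\xi(c)X^{\mu-1}+\cdots$. Hence $M_\mu=\xi(c)M_{\mu-1}$, and likewise for $c'$. The remaining monomial is $X^\mu$ for $d\geq3$ and $XY=X(X+Y)-X^2$ for $d\leq2$. It gives
\[
\big(\xi(c)-\xi(c')\big)M_{\mu-1}=0\qquad\text{or}\qquad\big((c-\xi(c))-(c'-\xi(c'))\big)M_{\mu-1}=0,
\]
respectively. By Lemma~\ref{lem:mult}, $M_{\mu-1}=M'_{\mu-1}=0$. The Vandermonde determinant on each level now shows that $v=0$.

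Suppose that $\mu=1$, so that $d=1$. If $3\mid n$, we are exactly in the exceptional family. Lemma~\ref{lem:three} gives $\varphi_2\geq3$, and the staircase $(2,1)$ attains this bound.

If $3\nmid mn$, take $S=\{(0,0),(1,1)\}$. We must show that $(X-1)(Y-1)$ is injective on $\X_m\times\X_n$. With $X=z+z^{-1}$ we have
\[
X-1=z^{-1}\,\frac{1-(-z)^3}{1-(-z)} .
\]
This is an algebraic unit, because $-z\neq1$ is a root of unity of order prime to $3$. Suppose that $(X-1)(Y-1)=(X'-1)(Y'-1)$. Then
\[
\frac{X-1}{X'-1}=\frac{Y'-1}{Y-1}
\]
is a unit in $\Q(e^{\pi\mathrm i/m})\cap\Q(e^{\pi\mathrm i/n})=\Q$, so it equals $\pm1$. If it is $-1$, then $X+X'=Y+Y'=2$. By T1 the only pairs with sum $2$ are $\{2,0\}$ and $\{1,1\}$. As $3\nmid mn$, both $m$ and $n$ would be even, which contradicts $d=1$. Hence $X=X'$ and $Y=Y'$.
\end{proof}

\subsection{Any number of morphogens on grid graphs and cylinder grid graphs}

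For larger $q$ the multiplicities $\mu_2,\mu_3,\dots$ have many ties, and staircases waste nodes. We use a different construction, which starts from the structure of $E_4$.

To a point $(i,j)$ with $j\geq0$ we attach the two \emph{labels} $a=i-j$ and $b=i+j+1$. This is a bijection onto the pairs $a<b$ of opposite parity. Let $\mathcal B$ be the complete bipartite graph between the even and the odd numbers in $\{0,\dots,d-1\}$. We identify each edge $\{a,b\}$ of $\mathcal B$ with the point that has these labels. This point is a node, since $0\leq i\leq d-2<m$ and $0\leq j\leq(d-2)/2<n$. For a function $v$ on $\Z^2$ put
\[
\omega_v(a,b)=(-1)^jv(i,j),\qquad\omega_v(b,a)=-\omega_v(a,b).
\]
For an oriented path or cycle $\Gamma$ in $\mathcal B$, let $f_\Gamma(v)$ be the sum of $\omega_v$ along $\Gamma$. The next lemma is a discrete d'Alembert formula. Closed paths play the same role in interpolation by sums of two ridge functions \citep{Braess1993}.

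\begin{lemma}\label{lem:tree}
Let $d\geq2$. Then $f_\Gamma$ vanishes on $E_4$ for every cycle $\Gamma$ of $\mathcal B$, and every spanning tree of $\mathcal B$ detects $E_4$.
\end{lemma}
\begin{proof}
For $X=z+z^{-1}$ with $z\neq1$, formula \eqref{eq:P} gives
\[
(-1)^jz^iP_j(-X)=\frac{z^b-z^a}{z-1}.
\]
Every $v\in E_4$ is a combination of such functions $z^iP_j(-X)$. Hence $\omega_v(a,b)=F(b)-F(a)$ for some function $F$, which proves the first assertion. If $v$ vanishes on a spanning tree, then $F$ is constant on $\{0,\dots,d-1\}$. So $v(i,0)=F(i+1)-F(i)=0$ for $0\leq i\leq d-2$, and $v=0$ by Lemma~\ref{lem:stair}.
\end{proof}

A spanning tree with $k$ extra edges thus provides $k$ linear functionals that vanish on $E_4$. We want them to be independent on any $k$ of the other modes. To make the choice independent of $m$ and $n$, we consider all \emph{formal modes}. These are the functions on $\Z^2$ given by
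\[
P_i(z+z^{-1})P_j(w+w^{-1})\ \text{ in the grid case},\qquad z^iP_j(w+w^{-1})\ \text{ in the cylinder case}.
\]
The \emph{parameters} $z,w$ are arbitrary roots of unity with $w\neq-1$, and $z\neq-1$ in the grid case. The level is $z+z^{-1}+w+w^{-1}$. By \eqref{eq:P}, a formal mode is a combination with nonzero coefficients of at most four characters of $\Z^2$, one of which is $z^iw^j$. Distinct formal modes have no character in common.

There are infinitely many formal modes, and the next lemma reduces them to finitely many cases. It is a weak quantitative form of the known structure of solutions of polynomial equations in roots of unity; compare \citet{Conway1976} and \citet{Aliev2012}. We give a direct proof, using the mean square of conjugates as in \citet{Cassels1969}. Recall that a root of unity of order $k$ has degree at least $\sqrt{k/2}$ over $\Q$, and that the sum of its conjugates is $0$ or $\pm1$. The \emph{length} of a Laurent polynomial is the sum of the absolute values of its coefficients.

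\begin{lemma}\label{lem:types}
Let $\mathcal F$ be the set of Laurent polynomials in $r$ variables with integer coefficients, exponents in $[-N,N]^r$ and length at most $H$, where $r,N,H$ are positive integers. Put
\[
\tau=r(r+1)\log_2(4N+1)\,\big(r\log_2(4N+1)+2\log_2(2H^4)\big).
\]
The $r$-tuples of roots of unity can be divided into at most $2^\tau$ classes so that every $f\in\mathcal F$ vanishes either at all points of a class or at none.
\end{lemma}
\begin{proof}
Let $M=2H^4$ and fix a tuple $\zeta$. Let $W\subset\Z^r$ be the group generated by the integer vectors $\kappa\in[-2N,2N]^r$ for which $\zeta^\kappa$ has order at most $M$. Among these vectors choose generators $\kappa_1,\dots,\kappa_s$ of $W$, each outside the group generated by the earlier ones. Their $2^s$ subset sums are distinct, and $s\leq(4N+1)^r$. Hence
\[
2^s\leq(4Ns+1)^r\leq(4N+1)^{r(r+1)},
\]
so $s\leq s_0=\lfloor r(r+1)\log_2(4N+1)\rfloor$. Attach to $\zeta$ the list of pairs $(\kappa_h,\zeta^{\kappa_h})$, padded with pairs $(0,1)$ to length $s_0$. There are at most $M^2$ roots of unity of order at most $M$, so there are at most $((4N+1)^rM^2)^{s_0}\leq2^\tau$ lists. A class consists of the tuples with a given list.

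Suppose that $f\in\mathcal F$ and $f(\zeta)=0$. Write $f=\sum f_U$, where $f_U$ collects the terms with exponents in the coset $U$ of $W$. Then
\[
|f_U(\zeta)|^2=-\overline{f_U(\zeta)}\,(f-f_U)(\zeta).
\]
The right side is a signed sum of at most $H^2$ roots of unity $\zeta^\kappa$ with $\kappa\in[-2N,2N]^r\setminus W$. Each has order greater than $M$, hence degree greater than $H^2$. So the mean of the conjugates of the right side has absolute value less than $1$. If $f_U(\zeta)\neq0$, the left side is a totally positive algebraic integer, and the mean of its conjugates is at least $1$ by the inequality of arithmetic and geometric means. Therefore $f_U(\zeta)=0$ for every $U$. Now $f_U$ is a monomial times a polynomial with exponents in $W$, and the value of that polynomial at $\zeta$ is determined by the list. So $f$ vanishes on the whole class of $\zeta$.
\end{proof}

We next lay out the points at which random choices will be made. Fix $K\geq1$ and an integer $\ell\geq4K$, and put
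\[
R=4K,\qquad\sigma_0=2(K+1)R^2,\qquad N=48(\sigma_0+1)\ell,\qquad p_0=(N/2,N/4).
\]
Consider the triples $(k,p,e)$ with $0\leq k\leq K$, $p\in\{0,\dots,R-1\}^2$ and $e\in\{(1,0),(0,1)\}$. Number them by $\sigma=1,\dots,\sigma_0$. The \emph{run} of the triple with number $\sigma$ consists of the points
\[
p_0+p+(12\sigma\ell+4t)e,\qquad0\leq t<\ell .
\]
Let $\Pi_k$ be the union of the runs with first index $k$. On run number $\sigma$, both $|a-N/4|$ and $b-3N/4-1$ lie in $[12\sigma\ell-\ell,\,12\sigma\ell+6\ell]$, and each label moves in steps of $4$. Consequently,
\begin{equation}\label{eq:sep}
\text{the $2\sigma_0\ell$ labels of these points lie in $[1,N-3]$, and any two differ by at least $4$.}
\end{equation}

\begin{lemma}\label{lem:runs}
Let $u$ be a combination with nonzero coefficients of at least one and at most $K$ distinct formal modes, and let $0\leq k\leq K$.
\begin{itemize}
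\item[(i)] The function $u$ is nonzero at $\lfloor\ell/R\rfloor$ or more points of $\Pi_k$.
\item[(ii)] Let $\rho$ be a positive integer with $\rho R\leq\ell$. If one of the modes has a parameter whose fourth power has degree at least $\rho R$ over $\Q$, then $\rho$ of the values of $u$ on $\Pi_k$ are linearly independent over $\Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z,w$ be the parameters of any one of the modes. We argue with $z$ and $e=(1,0)$; the argument with $w$ and $e=(0,1)$ is the same. The function $u$ is a combination with nonzero coefficients of at most $R$ distinct characters $\chi$. Let $u_0$ be the part with $\chi(4e)=z^4$, which is not empty. By the Vandermonde determinant in each variable, $u_0(p_0+p)\neq0$ for some $p\in\{0,\dots,R-1\}^2$. On the run of $(k,p,e)$ the values of $u$ are
\[
y_t=\sum_h\gamma_h\zeta_h^{\,t},\qquad0\leq t<\ell,
\]
with at most $R$ distinct roots of unity $\zeta_h$, where $\zeta_1=z^4$ and $\gamma_1=z^{12\sigma\ell}u_0(p_0+p)\neq0$. Such a sequence cannot have $R$ consecutive zeros. This proves (i).

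Suppose that the $y_t$ span a space of dimension at most $\rho-1$ over $\Q$. The $(\rho-1)R+1$ vectors $(y_t,\dots,y_{t+R-1})$, $0\leq t\leq(\rho-1)R$, are then linearly dependent over $\Q$. So there is a nonzero rational polynomial $G$ of degree at most $(\rho-1)R$ such that $\sum_h\gamma_hG(\zeta_h)\zeta_h^{\,t}=0$ for $0\leq t<R$. It follows that $G(z^4)=0$, so $z^4$ has degree less than $\rho R$. This proves (ii).
\end{proof}

We also need the Littlewood--Offord inequality of \citet{Erdos1945}. If $\varepsilon_1,\varepsilon_2,\dots$ are independent and uniform in $\{0,1\}$, and at least $n_0\geq1$ of the numbers $y_h$ are nonzero, then $\sum\varepsilon_hy_h$ takes any given value with probability at most $n_0^{-1/2}$. The complex case follows from the real case by projecting on a suitable line. As in the study of singular random sign matrices \citep{KKS1995}, we apply this weak bound to a few structured cases and a much stronger bound to all the others.

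\begin{proposition}\label{prop:sets}
There is an absolute constant $C'$ with the following property. If $K\geq1$ and $d\geq(2K)^{C'K}$, then there are node sets $S_0\subset\cdots\subset S_K$ with $|S_k|=d-1+k$ such that
\begin{itemize}
\item[(i)] $S_0$ detects the span of any $K$ modes;
\item[(ii)] $S_k$ detects the sum of $E_4$ and the span of any $k$ or fewer modes.
\end{itemize}
The sets depend only on $K$, on $d$, and on whether the graph is a grid or a cylinder.
\end{proposition}
\begin{proof}
\emph{Step 1: the constants.} Take $\ell=(2K)^{C_0K}$, where $C_0$ is a large integer. Let $\tau$ be as in Lemma~\ref{lem:types} with $r=2K$ and $H=N^{4K}$, and let $\rho=\lceil\tau\rceil+2$. We have $\tau=O(K^3\log^2N)$ and $\log N=O(C_0K^2)$. Hence $3\rho R\leq C_1C_0^2K^8$ for an absolute constant $C_1\geq1$, and
\[
8R\,(3\rho R)^{16K}\leq(2K)^{(133+16\log_2(C_1C_0^2))K}.
\]
We fix $C_0$, independently of $K$, so large that the right side is at most $\ell$. Then
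\begin{equation}\label{eq:ell}
\rho R\leq\ell,\qquad(3\rho R)^{8K}\lfloor\ell/R\rfloor^{-1/2}\leq\tfrac12 .
\end{equation}
Choose the absolute constant $C'$ so that $N\leq(2K)^{C'K}$. Then $d\geq N$.

\emph{Step 2: the cycles.} Let $1\leq k\leq K$, and let $p=(i,j)\in\Pi_k$ have labels $a,b$. The graph $\mathcal B$ contains the two paths
\[
a-1\to b-1\to a+1\qquad\text{and}\qquad a-1\to b+1\to a+1 .
\]
Their four edges are the four neighbours of $p$. The sums of $\omega_v$ along them are
\[
(-1)^j\big(v(i-1,j)+v(i,j-1)\big)\qquad\text{and}\qquad-(-1)^j\big(v(i,j+1)+v(i+1,j)\big),
\]
which differ by $(-1)^j(\Nb v)(p)$. Given $\varepsilon\in\{0,1\}^{\Pi_k}$, use the first path if $\varepsilon_p=1$ and the second if $\varepsilon_p=0$. Fix a cyclic order of $\Pi_k$, and let $a'$ be the first label of the point after $p$. Join $a+1$ to $a'-1$ by an edge if their parities differ, and through the vertex $a+2$ otherwise. By \eqref{eq:sep} this gives a simple cycle $\Gamma_k$ in $\mathcal B$. It satisfies
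\begin{equation}\label{eq:switch}
f_{\Gamma_k}(v)=f^0_k(v)+\sum_{p=(i,j)\in\Pi_k}\varepsilon_p(-1)^j(\Nb v)(p),
\end{equation}
where $f_k^0$ does not depend on $\varepsilon$. Again by \eqref{eq:sep}, the points of $\Pi_0$ form a matching in $\mathcal B$, and this matching and the cycles $\Gamma_1,\dots,\Gamma_K$ are pairwise vertex disjoint.

\emph{Step 3: the choice of the cycles.} We choose $\Gamma_1,\dots,\Gamma_K$ one after another so that, for each $k$,
\begin{equation}\label{eq:det}
\Delta_k=\det\big(f_{\Gamma_h}(v_l)\big)_{1\leq h,l\leq k}\neq0
\end{equation}
for all distinct formal modes $v_1,\dots,v_k$ of nonzero level. We put $\Delta_0=1$. Suppose that $\Gamma_1,\dots,\Gamma_{k-1}$ have been chosen, and take $\varepsilon\in\{0,1\}^{\Pi_k}$ uniformly at random. Call a tuple $\zeta=(z_1,w_1,\dots,z_k,w_k)$ \emph{valid} if it gives the parameters of $k$ distinct formal modes of nonzero level.

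Fix a valid tuple. Expansion along the last row gives $\Delta_k=f_{\Gamma_k}(v)$ with $v=\sum_l\gamma_lv_l$. The cofactors $\gamma_l$ do not depend on $\varepsilon$, and all of them are nonzero by \eqref{eq:det} for $k-1$. Since the levels $c_l$ are nonzero, Lemma~\ref{lem:runs} applies to $u=\Nb v=\sum_l\gamma_lc_lv_l$. Up to sign, the values of $u$ on $\Pi_k$ are the coefficients in \eqref{eq:switch}.

Call $\zeta$ \emph{low} if the fourth power of each coordinate has degree less than $\rho R$, and \emph{high} otherwise. A coordinate of a low tuple has order at most $8(\rho R)^2$, so it takes at most $64(\rho R)^4\leq(3\rho R)^4$ values. There are thus at most $(3\rho R)^{8K}$ low tuples. At each valid one, $\Delta_k$ vanishes with probability at most $\lfloor\ell/R\rfloor^{-1/2}$, by Lemma~\ref{lem:runs}(i) and the Littlewood--Offord inequality. By \eqref{eq:ell}, the probability that $\Delta_k$ vanishes at some valid low tuple is at most $1/2$.

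At a valid high tuple, Lemma~\ref{lem:runs}(ii) gives $\rho$ coefficients in \eqref{eq:switch} that are linearly independent over $\Q$. Once the other $\varepsilon_p$ are fixed, the $2^\rho$ remaining choices give distinct values of $\Delta_k$. So $\Delta_k$ vanishes there with probability at most $2^{-\rho}$.

To treat all high tuples together, regard $\Delta_k$ as a Laurent polynomial in $\zeta$ with integer coefficients. Each cycle has at most $N$ edges, and each edge $(i,j)$ satisfies $i,j\geq0$ and $(2i+1)(2j+1)\leq(i+j+1)^2\leq N^2$. Hence, for every $\varepsilon$, the exponents of $\Delta_k$ lie in $[-N,N]^{2k}$ and its length is at most $k!\,N^{3k}\leq H$. Lemma~\ref{lem:types} gives at most $2^\tau$ classes, which do not depend on $\varepsilon$. Select a valid high tuple from each class that contains one. If $\Delta_k$ vanishes at some valid high tuple, it vanishes at a selected one. This has probability at most $2^{\tau-\rho}\leq1/4$. Since $1/2+1/4<1$, some $\varepsilon$ satisfies \eqref{eq:det}.

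\emph{Step 4: the node sets.} Remove one edge from each of $\Gamma_1,\dots,\Gamma_K$. The remaining paths and the matching $\Pi_0$ form a forest. Extend it to a spanning tree $S_0$ of $\mathcal B$. Let $S_k$ consist of $S_0$ and the edges removed from $\Gamma_1,\dots,\Gamma_k$. Then $|S_k|=d-1+k$. Since $\Pi_0\subset S_0$, assertion (i) follows from Lemma~\ref{lem:runs}(i).

For (ii), let $v=v_0+\sum_{l\leq k'}\gamma_lv_l$ vanish on $S_k$, where $v_0\in E_4$, $k'\leq k$, and the $v_l$ are distinct modes of nonzero level. For $h\leq k'$ we have $f_{\Gamma_h}(v)=0$ because $\Gamma_h\subset S_k$, and $f_{\Gamma_h}(v_0)=0$ by Lemma~\ref{lem:tree}. By \eqref{eq:det} all $\gamma_l$ are zero. Then $v_0$ vanishes on the tree $S_0$, and $v_0=0$ by Lemma~\ref{lem:tree}.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $q\geq2$ and every graph $\mathcal L_{m,n}$ or $\mathcal C_{m,n}$ with $d\geq q^{Cq}$.
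\begin{itemize}
\item[(i)] $\varphi_q=\psi_q=\mu_1+\cdots+\mu_q$.
\item[(ii)] For each admissible kinetics of $q$ morphogens, the minimal number of control nodes for which \eqref{eq:sys} is controllable equals the largest geometric multiplicity of an eigenvalue of $A$.
\end{itemize}
All these minima are attained by initial segments of one list of $d-1+12q$ nodes.
\end{theorem}
\begin{proof}
Let $K=12q$. Since $2K\leq q^6$, the constant $C=72C'$ allows us to apply Proposition~\ref{prop:sets}. It also gives $d-1\geq K$, because $d\geq N$.

We claim that $S_k$ detects every $E_\Lambda$ with $|\Lambda|\leq q$ and $\dim E_\Lambda\leq d-1+k$. If $4\notin\Lambda$, then $E_\Lambda$ is spanned by at most $K$ modes by Corollary~\ref{cor:table}, and Proposition~\ref{prop:sets}(i) applies. If $4\in\Lambda$, then $E_\Lambda$ is spanned by $E_4$ and at most $k$ further modes, and Proposition~\ref{prop:sets}(ii) applies.

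By Corollary~\ref{cor:table}, $\psi_q=d-1+k$ with $0\leq k\leq K$. The claim and Corollary~\ref{cor:red} give (i).

For a fixed admissible kinetics, the largest geometric multiplicity is $\max_s\dim E_{\Lambda(s)}$, and it is a lower bound for the number of control nodes by Proposition~\ref{prop:pbh}. It is at most $\psi_q$. It is at least $d-1$, because $4\in\Lambda(s)$ when $s$ is an eigenvalue of $J-4D$. So it also has the form $d-1+k$ with $0\leq k\leq K$. The claim and Proposition~\ref{prop:pbh} give (ii).
\end{proof}

\begin{remark}
The lower bounds in Theorem~\ref{thm:main} come from geometric multiplicities of $A$, so they hold for every input matrix. In this range, no input can be saved by actuating other morphogens or by spreading an input over several nodes.
\end{remark}

\begin{example}
Let $n\geq q^{Cq}$ be divisible by none of $6$, $15$ and $21$. On the $n\times n$ grid we then have $\mu_*=2$, in agreement with an observation of \citet{Najaf2026}. The $n-1$ levels $2+y$, $y\in\X_n\setminus\{2\}$, are double. Hence $\varphi_q=n+2q-3$, and each further morphogen costs exactly two nodes.
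\end{example}

Finally, we show that the bound on $d$ has to grow with $q$.

\begin{proposition}\label{prop:gap}
Let $d\geq1$ and $q\geq2$, and let $p>\max\{7,d,q\}$ be a prime. The grid $\mathcal L_{pd,3d}$ has $\gcd(m,n)=d$ and satisfies $\varphi_q\geq\psi_q+\lfloor q/2\rfloor-3d^2$. In particular $\varphi_q>\psi_q$ if $q\geq6d^2+2$.
\end{proposition}
\begin{proof}
Consider a mode $(X,Y)$ with $X\notin\X_d$. Then $X=2\cos\theta$, where $p$ divides the denominator of $\theta/\pi$. No element of $\X_{3d}$ has this property. So the level $c=X+Y$ is nonzero, and the pair $\{X,Y\}$ gives only one mode. If $c$ is in the table of Corollary~\ref{cor:table}, it is in T1, since $p>7$. In that case $X$ is one of $c,c_+,c_-$, so $p$ divides the denominators belonging to both $c_+$ and $c_-$. The pair $\{c_+,c_-\}$ then gives no mode. Thus the level $c$ is simple. There are only $3d^2$ modes with $X\in\X_d$, so $\psi_q\leq q+3d^2$. Lemma~\ref{lem:three} completes the proof.
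\end{proof}

\section{Concluding remarks}

We have studied control node sets that serve all admissible kinetics of the linearized Turing's model when one morphogen is actuated. For two morphogens the minimal number is now known on every grid graph, and it exceeds the number for generic parameters by at most six. For $q$ morphogens it equals the sum of the $q$ largest multiplicities on grids and cylinders with $d\geq q^{Cq}$. The optimal sets in that case come from a probabilistic argument and are not explicit.

For smaller $d$ and $q\geq3$, and for two morphogens on cylinders with $d<15$, Corollaries~\ref{cor:red} and~\ref{cor:upper} determine the minimal number only up to an additive term of at most $q(q-1)$. On grids, the least bound on $d$ that guarantees $\varphi_q=\psi_q$ lies between $\sqrt{(q-2)/6}$ and $q^{Cq}$. We do not know whether it is polynomial in $q$.

\end{document}
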